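\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Multiple summation LMIs for discrete-time systems with constant delay and their ordering up to one polynomial degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gyurkovics, Kiss, Nagy and Tak\'acs introduced LMI stability conditions $\LL^m_\nu$ for linear discrete-time systems with a constant delay, where $m$ is the number of summations and $\nu$ is a polynomial degree. They proved monotonicity in both parameters. We compare any two of these conditions, uniformly over all systems and all delays exceeding both degrees. Let $\Theta(m,\nu)=(\nu+1)\max_{1\le k\le m}k(\nu+2-k)$. If $\LL^\ell_\mu$ outperforms $\LL^m_\nu$, then $\mu\ge\nu$ and $\Theta(\ell,\mu)\ge\Theta(m,\nu)$. Conversely, these two inequalities imply that $\LL^\ell_{\mu+1}$ outperforms $\LL^m_\nu$, and the extra degree cannot always be omitted. The necessity part uses the positive definiteness constraints of the original LMIs.
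\end{abstract}

\section{Introduction}

Transmission and computation introduce delays into most feedback loops, and tractable stability tests for such loops have a large literature (see e.g. \cite{frid}). We consider the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+A_dx(t-\tau),\qquad t=0,1,\ldots,
\end{equation}
with $x(t)\in\mathbf R^n$ and a constant integer delay $\tau\ge1$. The Lyapunov inequality of the lifted system is exact, but its size grows with $\tau$. Smaller sufficient conditions come from Lyapunov--Krasovskii functionals (LKFs), combined with Jensen's inequality, Wirtinger-based inequalities \cite{sgf} or their refinements \cite{nam}.

Seuret and Gouaisbaut \cite{sg} arranged conditions of this kind into a hierarchy. Following them, Gyurkovics, Kiss, Nagy and Tak\'acs \cite{gknt} built a table of LMIs $\LL^m_\nu$ for (\ref{sys}). The row index $m$ is the number of summations to be estimated, and the column index $\nu$ is the degree of the polynomials used. Their Theorem 4 states that feasibility is preserved when one moves down or to the right. In their experiments a larger $m$ never improved the delay bound, and they attributed the gains mainly to $\nu$.

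A continuous-time table with the same two monotonicity properties is given in \cite{gt16}, where a numerical gain from multiple integrals is reported in one example. Free-matrix-based inequalities such as those of \cite{chen} were shown in \cite{gt17} to be no tighter than the Bessel-based ones. A tighter inequality need not give a better criterion \cite{zhang}. In continuous time, a Legendre hierarchy is known to become necessary at a sufficiently high order \cite{baj}. We know of no result that compares two entries of the table when one has more summations and the other has higher degree, or that decides whether the rows of the table of \cite{gknt} differ at all.

\emph{We answer both questions. A new inequality between the lower bounds of multiple sums allows summations to be exchanged for degree at an explicit rate. Two-dimensional systems then show that this rate is optimal to within one degree. Together they determine, up to one column, which entries of the table outperform a given entry for all systems (Theorem \ref{main}).}

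Throughout, $N=\tau$, and $\mathbf P_K$ is the space of real polynomials of degree at most $K$, with $\mathbf P_{-1}=\{0\}$. We write $(a)_r=a(a+1)\cdots(a+r-1)$, $\nabla p(i)=p(i)-p(i-1)$ and $|v|_R^2=v^*Rv$. Real quadratic forms are extended to complex vectors as Hermitian forms.

\section{Inequalities for multiple sums}

\subsection{Orthogonal polynomials}

Let $R>0$. Counting how often each term occurs gives
\begin{equation}\label{J}
J_k(f):=\sum_{i_1=0}^{N-1}\sum_{i_2=0}^{i_1}\cdots\sum_{i_k=0}^{i_{k-1}}|f(i_k)|_R^2
=\binom{N+k-1}{k}\frac kN\sum_{i=0}^{N-1}v_k(i)|f(i)|_R^2,
\end{equation}
where $v_k(i)=(N-i)_{k-1}/(N+1)_{k-1}$ and $\sum_i v_k(i)=N/k$. The orthogonal polynomials of the weight $v_k$ are Hahn polynomials. They and their connection with Jacobi polynomials are classical (see \cite[Ch.~18]{dlmf}), but we derive the facts needed in our normalization. Set
\begin{equation}\label{F}
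F_{kj}(\theta)=\frac1{j!}\frac{d^j}{d\theta^j}\left[\theta^j(1-\theta)^{j+k-1}\right]
=\sum_{r\ge0}\frac{(j+1)_r(1-j-k)_r}{r!^2}\,\theta^r .
\end{equation}
This polynomial has degree $j+k-1$, is divisible by $(1-\theta)^{k-1}$, and satisfies $F_{kj}(0)=1$. Define a linear, degree preserving map $\T$ and constants $K_{kj}\ge1$ by
\[
(\T\theta^r)(i)=\frac{(i+1)_r}{(N+1)_r},\qquad K_{kj}=\prod_{s=1}^j\frac{N+k-1+s}{N-s}\quad(j<N).
\]

\begin{lem}\label{poly}
If $j+k\le N$, then $\T F_{kj}=v_kp_{kj}$, where $p_{kj}$ is an orthogonal polynomial of degree $j$ for the weight $v_k$ on $\{0,\ldots,N-1\}$, and $\sum_iv_k(i)p_{kj}(i)^2=N/((2j+k)K_{kj})$. Moreover,
\begin{gather}
\theta F'_{k+1,j}=(j+k)(F_{k+1,j}-F_{kj})=(j+1)(F_{k,j+1}-F_{k+1,j}),\label{c1}\\
F'_{k+1,j-1}-F'_{k+1,j}=(2j+k)F_{kj}\qquad(j\ge1).\label{c2}
\end{gather}
\end{lem}

\textbf{Proof.} For $i=0,\ldots,N-1$ the beta integral gives
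\[
(\T F)(i)=N\binom{N-1}{i}\int_0^1\theta^i(1-\theta)^{N-1-i}F(\theta)\,d\theta .
\]
Hence $\T[\theta^r(1-\theta)^{k-1}](i)=v_k(i)(i+1)_r/(N+k)_r$. It follows that $\T F_{kj}=v_kp_{kj}$, where $p_{kj}$ has degree $j$ and leading coefficient $(-1)^j(j+k)_j/(j!(N+k)_j)$. The same formula gives
\[
\sum_{i=0}^{N-1}\binom is(\T F_{kj})(i)=N\binom{N-1}{s}\int_0^1\theta^sF_{kj}(\theta)\,d\theta .
\]
Integrating by parts, we find that the integral is $0$ for $s<j$ and $(-1)^jj!(j+k-1)!/(2j+k)!$ for $s=j$. This proves the orthogonality and the value of the norm.

By (\ref{F}), the coefficients of $\theta^r$ in $F_{kj}$ and $F_{k,j+1}$ equal that in $F_{k+1,j}$ multiplied by $1-r/(j+k)$ and $1+r/(j+1)$, respectively. This is (\ref{c1}). The coefficients of $\theta^r$ in $F'_{k+1,j-1}$ and $F'_{k+1,j}$ equal that in $F_{kj}$ multiplied by $j(r+1-j-k)/(r+1)$ and $-(j+k)(j+1+r)/(r+1)$. These factors differ by $2j+k$, which is (\ref{c2}). $\Box$

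\subsection{Lower bounds for differences}

Let $0\le\nu<N$. An \emph{augmented vector of order $\nu$} is a triple $\xi=(x,y,\phi)$, where $x,y\in\mathbf R^n$ and $\phi:\mathbf P_{\nu-1}\to\mathbf R^n$ is linear. Restricting $\phi$ gives vectors of lower order. Put
\begin{align*}
L(p)&=p(N-1)x-p(-1)y-\phi(\nabla p)&&(p\in\mathbf P_\nu),\\
\phi^+(p)&=\phi(p)+L(p)&&(p\in\mathbf P_{\nu-1}),
\end{align*}
and $\Lambda=L\circ\T$. For $F\in\mathbf P_\nu$ we have
\begin{equation}\label{key}
\Lambda(NF+\theta F')=NF(1)x-NF(0)y-\phi(\T F').
\end{equation}
Indeed, for $F=\theta^r$ this is the definition of $L(p)$ with $p(i)=N(i+1)_r/(N)_r$.

A function $f$ \emph{generates} the vector $x=f(N)$, $y=f(0)$, $\phi(p)=\sum_{i=0}^{N-1}p(i)f(i)$. In this case $\phi^+$ belongs to $f(\cdot+1)$, and summation by parts gives $L(p)=\sum_{i=0}^{N-1}p(i)\rho(i)$, where $\rho(i)=f(i+1)-f(i)$. For $1\le k\le\nu+1$ define
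\[
B^R_{k,\nu}(\xi)=\frac{k}{N^2}\sum_{j=0}^{\nu-k+1}(2j+k)K_{kj}|\Lambda(F_{kj})|_R^2 .
\]
The superscript is omitted for scalar vectors with $R=1$. By (\ref{J}), Lemma \ref{poly} and Bessel's inequality,
\begin{equation}\label{bessel}
J_k(\rho)\ge\binom{N+k-1}{k}B^R_{k,\nu}(\xi),
\end{equation}
with equality if and only if $\rho$ agrees on $\{0,\ldots,N-1\}$ with a polynomial of degree at most $\nu-k+1$. This is Theorem 2 of \cite{gknt}.

The $F_{1j}$, $j\le\nu$, form a basis of $\mathbf P_\nu$, we have $L(1)=x-y$, and $\nabla$ maps $\mathbf P_\nu$ onto $\mathbf P_{\nu-1}$. Therefore
\begin{equation}\label{inj}
x=0\ \text{ and }\ B^R_{1,\nu}(\xi)=0\quad\Longrightarrow\quad\xi=0 .
\end{equation}

\subsection{Comparison of the lower bounds}

We attach to $B^R_{k,\nu}$ the integer
\[
\vartheta_{k,\nu}=k\sum_{j=0}^{\nu-k+1}(2j+k)=k(\nu+1)(\nu+2-k).
\]
The next theorem replaces a bound by one with fewer summations, at the cost of a forward difference that can be absorbed into the LKF.

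\begin{thm}\label{transfer}
Let $1\le\ell<m\le\nu+1$ and $\nu<\mu<N$, and suppose that $\ell(\mu+1)(\mu+1-\ell)\ge\vartheta_{m,\nu}$. For every $R>0$ there is a positive semidefinite quadratic form $S$ such that all augmented vectors of order $\mu$ satisfy
\begin{equation}\label{ineq}
B^R_{m,\nu}(\xi)+S(\phi^+)-S(\phi)\le B^R_{\ell,\mu}(\xi).
\end{equation}
\end{thm}

\textbf{Proof.} Write $\vartheta=\vartheta_{m,\nu}$, $|\cdot|=|\cdot|_R$ and $\Delta S=S(\phi^+)-S(\phi)$. We first check that
\begin{equation}\label{cap}
k(\mu+1)(\mu+1-k)\ge\vartheta\qquad(\ell\le k\le m-1).
\end{equation}
If $2(m-1)\le\mu+1$, the left side is nondecreasing in this range. Otherwise $m-1\ge\nu+2-m$, so
\[
(m-1)(\mu+2-m)\ge(m-1)(\nu+3-m)\ge m(\nu+2-m).
\]
Then (\ref{cap}) holds at both endpoints, and hence between them by concavity.

A \emph{profile of level $k$} is a sequence $1\ge w_0\ge\cdots\ge w_{\mu-k+1}\ge0$. Its \emph{mass} is $k\sum_j(2j+k)w_j$, and we set
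\[
B_k[w]=k\sum_j(2j+k)w_jK_{kj}|\Lambda(F_{kj})|^2\le N^2B^R_{k,\mu}(\xi).
\]
The form $N^2B^R_{m,\nu}$ equals $B_m[w]$ for a profile of zeros and ones with mass $\vartheta$. It therefore suffices to prove the following claim and to add the inequalities obtained for $k=m-1,\ldots,\ell$.

\emph{Claim. If $\ell\le k<m$ and $w$ is a profile of level $k+1$ and mass $\vartheta$, then $B_{k+1}[w]+\Delta S\le B_k[\bar w]$ for some form $S\ge0$ and some profile $\bar w$ of level $k$ and mass $\vartheta$.}

\emph{Step 1: an identity.} Put $D=\mu+1-k$, $K_j=K_{kj}$ and $\kappa_j=K_{k+1,j}$, so that
\begin{equation}\label{kap}
\kappa_j=\frac{N+k+j}{N+k}K_j,\qquad\kappa_{j-1}=\frac{N-j}{N+k}K_j .
\end{equation}
Let $a_j=\Lambda(F_{kj})$ for $j\le D$ and $e_j=\Lambda(F_{k+1,j})$ for $j<D$. By (\ref{c1}) there are vectors $d_j$ with
\begin{equation}\label{d}
a_j=e_j+(j+1)d_j,\qquad a_{j+1}=e_j-(j+k)d_j\qquad(0\le j<D).
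\end{equation}
For $1\le j<D$ set $\psi_j=\phi(\T F_{kj})$. Passing from $\phi$ to $\phi^+$ adds $a_j$ to $\psi_j$. Apply (\ref{key}) to $F=F_{k+1,j}-F_{k+1,j-1}$, which vanishes at $0$ and $1$. By (\ref{c1}) and (\ref{c2}),
\[
(2j+k)\psi_j=N(e_j-e_{j-1})+(j+k)(e_j-a_j)-j(a_j-e_{j-1}),
\]
or equivalently
\[
(2j+k)(2\psi_j+a_j)=(N+k+j)(2e_j-a_j)-(N-j)(2e_{j-1}-a_j).
\]
Multiply on the left by $K_ja_j^TR/(N+k)$, and use (\ref{kap}), (\ref{d}) and $a^TR(2e-a)=|e|^2-|e-a|^2$. For the form $S_j=(2j+k)K_j|\psi_j|^2/(N+k)$ we obtain
\begin{equation}\label{dS}
\Delta S_j=\kappa_j\big(|e_j|^2-(j+1)^2|d_j|^2\big)-\kappa_{j-1}\big(|e_{j-1}|^2-(j+k-1)^2|d_{j-1}|^2\big).
\end{equation}

\emph{Step 2: the choice of $S$.} Put $\lambda_j=j(j+k)$, $c_j=\lambda_{j+1}-\lambda_j=2j+k+1$, and
\[
M_j=(k+1)\sum_{i<j}c_iw_i,\qquad\gamma_j=\max\{M_j-k\lambda_j,0\},\qquad S=\sum_{j=1}^{D-1}\gamma_jS_j\ge0 .
\]
Here $\gamma_0=0$, and $\gamma_D=0$ because $M_D=\vartheta\le k\lambda_D$ by (\ref{cap}). Define $w'_D=0$ and
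\begin{equation}\label{wp}
kc_jw'_j=(k+1)c_jw_j+\gamma_j-\gamma_{j+1}\qquad(0\le j<D).
\end{equation}
The broken line $M(\lambda)$ through the points $(\lambda_j,M_j)$ starts at the origin and has slopes $(k+1)w_j$. It is thus concave and nondecreasing. The numbers $kw'_j$, $j<D$, are the divided differences of $\min\{M(\lambda),k\lambda\}$. Hence $1\ge w'_0\ge\cdots\ge w'_D=0$ and $k\sum_jc_jw'_j=\vartheta$.

By concavity, $r_j=\gamma_j/\lambda_j$, $j\ge1$, is nonincreasing and at most $1$. If $r_{j+1}>0$, then $w'_j=1$. So $r_{j+1}\le w'_j$ and $\gamma_j\ge r_{j+1}\lambda_j$ for $0\le j<D$, and
\begin{equation}\label{dco}
\begin{split}
\gamma_{j+1}(j+k)^2-\gamma_j(j+1)^2&\le r_{j+1}\big(\lambda_{j+1}(j+k)^2-\lambda_j(j+1)^2\big)\\
&=r_{j+1}kc_j(j+1)(j+k)\le w'_jkc_j(j+1)(j+k).
\end{split}
\end{equation}

\emph{Step 3: the estimate.} Sum (\ref{dS}) with the weights $\gamma_j$, and use (\ref{wp}), (\ref{dco}) and then (\ref{d}):
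\begin{align*}
B_{k+1}[w]+\Delta S&\le k\sum_{j<D}\kappa_jw'_jc_j\big(|e_j|^2+(j+1)(j+k)|d_j|^2\big)\\
&=k\sum_{j<D}\kappa_jw'_j\big((j+k)|a_j|^2+(j+1)|a_{j+1}|^2\big).
\end{align*}
Set $w'_{-1}=1$ and $\bar w_j=((j+k)w'_j+jw'_{j-1})/(2j+k)$ for $0\le j\le D$. By (\ref{kap}), the coefficient of $|a_j|^2$ in the last expression is
\[
kK_j\Big((2j+k)\bar w_j-\frac{j(j+k)}{N+k}(w'_{j-1}-w'_j)\Big)\le k(2j+k)K_j\bar w_j .
\]
Since $w'_j\le\bar w_j\le w'_{j-1}$, the sequence $\bar w$ is a profile of level $k$. Its mass is $k\sum_jc_jw'_j=\vartheta$, which proves the claim. $\Box$

\section{Stability conditions and test systems}

For an augmented vector put $x^+=Ax+A_dy$ and $u=x^+-x$. From now on $\Delta$ denotes the increment of a function under $(x,\phi)\mapsto(x^+,\phi^+)$. Let $1\le m\le\nu+1\le\tau$. The condition $\LL^m_\nu$ asks for a positive definite quadratic form $P(x,\phi)$ and matrices $Q,R_1,\ldots,R_m>0$ such that
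\begin{equation}\label{lmi}
\Psi(\xi):=\Delta P+|x|_Q^2-|y|_Q^2+\sum_{k=1}^m\big(|u|^2_{R_k}-B^{R_k}_{k,\nu}(\xi)\big)<0
\end{equation}
for all $\xi\ne0$ of order $\nu$. This is the LMI $\LL^m_{\nu,\nu-1,\ldots,\nu-m+1}$ of \cite{gknt}, written without a basis of $\mathbf P_{\nu-1}$ and with the factor $\binom{N+k-1}{k}$ absorbed into $R_k$. By Theorem 3 of that paper it implies asymptotic stability of (\ref{sys}). As (\ref{lmi}) is strict, a positive semidefinite solution can be perturbed to a positive definite one.

A complex augmented vector is \emph{$z$-harmonic} if $\phi^+=z\phi$. Since $\nabla$ is nilpotent on $\mathbf P_{\nu-1}$, there is exactly one such vector for given $z\ne1$, $x$ and $y$. By (\ref{key}) it satisfies
\begin{equation}\label{harm}
\Lambda\Big(F+\frac{\theta F'}{N}+\frac{F'}{N(z-1)}\Big)=F(1)x-F(0)y\qquad(F\in\mathbf P_\nu).
\end{equation}
For example, $f(i)=z^{i-N}$ generates the scalar $z$-harmonic vector with $x=1$, $y=z^{-N}$.

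If $\xi\ne0$ is $z$-harmonic, $x^+=zx$ and $|z|\ge1$, then $\Delta P=(|z|^2-1)P\ge0$. Every solution of $\LL^m_\nu$ then satisfies
\begin{equation}\label{test}
|x|_Q^2+\sum_{k=1}^m|u|^2_{R_k}<|y|_Q^2+\sum_{k=1}^mB^{R_k}_{k,\nu}(\xi).
\end{equation}
For $|z|=1$ the sign of $P$ is not needed, and this is the elementary half of the Kalman--Yakubovich--Popov lemma \cite{rantzer}. Inequality (\ref{test}) also holds when $x=0$, $\phi=0$ and $y\neq0$. We now construct two kinds of systems that separate the LMIs.

\begin{lem}\label{sep}
Let $\mu,\nu<\tau$, $|z|=|\delta|=1$ and $z\ne1$. Let $\xi_*=(1,\delta,\phi_*)$ be a scalar $z$-harmonic vector of order $\max\{\mu,\nu\}$. Suppose that $B_{k,\mu}(\xi_*)\le|z-1|^2$ for all $k\le\ell$, and that $B_{k,\nu}(\xi_*)>|z-1|^2$ for some $k\le m$. Then there is a system with $n=2$ and delay $\tau$ for which $\LL^m_\nu$ is feasible and $\LL^\ell_\mu$ is not.
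\end{lem}

\textbf{Proof.} Identify $\mathbf R^2$ with $\mathbf C$, and work first at order $\nu$. Choose $r_1,\ldots,r_m>0$ such that
\[
H(\xi)=|y|^2-|x|^2+\sum_{k=1}^mr_k\big(B_{k,\nu}(\xi)-|z-1|^2|x|^2\big)
\]
is positive at $\xi_*$. Write $\xi=x\xi_*+\xi'$, where $\xi'=(0,y',\phi')$, $y'=y-\delta x$ and $\phi'=\phi-x\phi_*$. Then
\[
H(\xi)=H(\xi_*)|x|^2+2\re(\bar x\chi(\xi'))+H(\xi')
\]
with a linear functional $\chi$, and $H(\xi')>0$ for $\xi'\ne0$ by (\ref{inj}). Let $\Phi\xi'$ be the map $\phi^+$ computed from $\xi'$. By uniqueness of harmonic vectors, $\xi'\mapsto(y',\bar z\Phi\xi'-\phi')$ is injective. Hence $\chi(\xi')=cy'+g(\bar z\Phi\xi'-\phi')$ for some $c\in\mathbf C$ and some linear functional $g$.

Consider the system $x^+=z(x+\varepsilon c(y-\delta x))$. Take $Q=I$, $R_k=r_kI$ and, with any Euclidean norm,
\[
P=\varepsilon^{-1}|x|^2+2\re(\bar xg(\phi'))+\sqrt\varepsilon\,|\phi'|^2 .
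\]
This form is positive definite for small $\varepsilon>0$. The next value of $\phi'$ is $\phi^+-x^+\phi_*=\Phi\xi'+O(\varepsilon|\xi|)$, so $\Delta P=2\re(\bar x\chi(\xi'))+O(\sqrt\varepsilon|\xi|^2)$. Therefore
\[
\Psi(\xi)=-H(\xi_*)|x|^2-H(\xi')+O(\sqrt\varepsilon|\xi|^2),
\]
and $\LL^m_\nu$ is feasible for small $\varepsilon$.

The real $2\times2$ matrix of multiplication by $\alpha\in\mathbf C$ has the eigenvector $v=(1,-\ii)^T$ with eigenvalue $\alpha$. Thus $v\xi_*$ is $z$-harmonic and satisfies $x^+=zx$. For this vector, (\ref{test}) applied to $\LL^\ell_\mu$ reads $\sum_{k\le\ell}(|z-1|^2-B_{k,\mu}(\xi_*))|v|^2_{R_k}<0$, which is impossible. $\Box$

\medskip
The second construction detects the number
\[
\Theta(m,\nu)=\max_{1\le k\le m}\vartheta_{k,\nu}=(\nu+1)\max_{1\le k\le m}k(\nu+2-k).
\]

\begin{lem}\label{fam}
Fix $\beta>0$ and $1\le m\le\nu+1$, and let
\begin{equation}\label{family}
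A=(1-\tau^{-2})\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
A_d=\begin{bmatrix}0&\tau^{-1}\\\beta\tau^{-2}&0\end{bmatrix}.
\end{equation}
For all sufficiently large $\tau$:
\begin{itemize}
\item[(a)] $\LL^m_\nu$ is feasible if $\beta^2<\Theta(m,\nu)$;
\item[(b)] $\LL^m_\nu$ is infeasible if $\beta^2>\Theta(m,\nu)+\frac14$;
\item[(c)] if $\beta>2(\nu+1)$, then $\LL^1_\nu$ is infeasible even without a sign condition on $P$.
\end{itemize}
\end{lem}

\textbf{Proof.} Put $h=N^{-2}$ and $\Theta=\Theta(m,\nu)$. Subscripts $1,2$ on $x,y,u,\xi,\phi,L,\Lambda$ denote components.

(a) Choose $k\le m$ with $\vartheta_{k,\nu}=\Theta$, and $\eta>0$ with $(1+4\eta)\beta^2\le\Theta$. The polynomial $F=(k/\Theta)\sum_{j\le\nu-k+1}(2j+k)F_{kj}$ is a convex combination of the $F_{kj}$ and does not depend on $N$. Let $p=\T F$, so that $p(-1)=1$, and set
\[
a=L_1(p),\qquad g=a+y_1=p(N-1)x_1-\phi_1(\nabla p),\qquad\zeta=x_2-\frac{h\beta}{2-h}\,g .
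\]
Then $g$ and $\zeta$ depend only on $(x,\phi)$, and $N^2B_{k,\nu}(\xi_1)\ge\Theta a^2$ by convexity. The system equations give
\[
y_2=Nu_1+\frac{x_1}{N},\qquad\zeta^+=-(1-h)\zeta-h\beta\Big(a+\frac{\Delta g}{2-h}\Big).
\]
Squaring both, and using convexity in the second, we get
\begin{equation}\label{two}
\begin{aligned}
\Delta(x_1^2)&=y_2^2-hx_1^2-(N^2-1)u_1^2,\\
N^2\Delta(\zeta^2)&\le-\zeta^2+\beta^2\Big(a+\frac{\Delta g}{2-h}\Big)^2 .
\end{aligned}
\end{equation}

The form $E=hx_1^2+y_2^2+\zeta^2+N^2B_{1,\nu}(\xi_1)$ is positive definite in $(x,y,\phi_1)$ by (\ref{inj}). Uniformly in $N$, the quantities $Nu_1$, $a$ and $\Lambda_1(\theta^r)$, $r\le\nu$, are $O(\sqrt E)$. Since $p(N-1)=O(1)$ and $\nabla\T\theta^r=\frac r{N+r}\T\theta^{r-1}$, it follows that
\[
\Delta g=p(N-1)u_1-L_1(\nabla p)=O(\sqrt E/N).
\]
Also $g=a+x_1-L_1(1)=O(N\sqrt E)$, so $x_2-\zeta=O(\sqrt E/N)$. Take
\[
P=(1+2\eta)x_1^2+(1+4\eta)N^2\zeta^2,\quad Q=\diag(0,1+3\eta),\quad R_k=\diag(N^2,0),
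\]
let the other $R_i$ be zero, and then add $\diag(\eta N^2,0)$ to $R_1$. By (\ref{two}),
\[
\Psi\le-\eta E+\big((1+4\eta)\beta^2-\Theta\big)a^2+O(E/N)\le-\eta E/2
\]
for large $N$. Fix such an $N$. Adding $\diag(0,\varepsilon)$ to $R_1$ adds $\varepsilon(u_2^2-B_{1,\nu}(\xi_2))$ to $\Psi$. As $u_2$ depends only on $(x,y)$, (\ref{inj}) shows that $\Psi$ becomes negative definite for small $\varepsilon>0$.

(b) Suppose that solutions exist along a sequence $N\to\infty$. Put $\hat R_k=\diag(1/N,1)R_k\diag(1/N,1)$ and $\hat R=\sum_k\hat R_k$. Normalize by $\operatorname{tr}(Q+\hat R)=1$, and pass to a subsequence along which $Q$ and all $\hat R_k$ converge. We use the same letters for the positive semidefinite limits. Note that $K_{kj}\to1$, and that before passing to the limit
\[
|u|^2_{R_k}=|(Nu_1,u_2)|^2_{\hat R_k},\qquad N^{-2}|\Lambda(F)|^2_{R_k}=|(\Lambda_1(F),\Lambda_2(F)/N)|^2_{\hat R_k}.
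\]
We take limits in (\ref{test}) for three vectors. In each case $\Lambda$ stays bounded, so $\Lambda_2$ drops out. For the harmonic vectors, boundedness holds because the operator on $\mathbf P_\nu$ in (\ref{harm}) tends to an invertible one.

First take $x=0$, $\phi=0$, $y=(0,1)$. Then $u=(1/N,0)$ and $\Lambda(F)=-F(0)y$, which gives $\hat R_{11}\le Q_{22}$.

Next fix $\omega>0$, and take the harmonic vector with
\[
z=1+\omega/N,\qquad y=(z^{-N},\ \omega+1/N),\qquad x=\Big(1,\ \frac{h\beta y_1}{z+1-h}\Big).
\]
It satisfies $x^+=zx$, and $x_2,u_2\to0$. Its first component is generated by $z^{i-N}$, whose differences on $\{0,\ldots,N-1\}$ lie in $[0,u_1]$. So $B_{k,\nu}(\xi_1)\le u_1^2$ by (\ref{bessel}), and the limit gives $Q_{11}\le|(e^{-\omega},\omega)|_Q^2$. Expanding to first order as $\omega\to0$, we obtain $Q_{11}\le Q_{12}$.

Finally take $z=-1$, $y=(1,-\frac12)$ and $x=(1/(2N(2-h)),-\beta)$. Again $x^+=zx$, and $\Lambda_1(F_{kj})\to-1$ by (\ref{harm}). Hence
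\[
\beta^2Q_{22}+|(-\tfrac12,2\beta)|^2_{\hat R}\le Q_{11}-Q_{12}+\tfrac14Q_{22}+\Theta\hat R_{11}\le(\Theta+\tfrac14)Q_{22}.
\]
Thus $Q_{22}=0$. Semidefiniteness and the three inequalities now give $Q=0$, then $\hat R_{11}=\hat R_{12}=0$, and then $\hat R_{22}=0$. This contradicts the normalization.

(c) Argue as in (b), using only $|z|=1$. The choice $z=-1$, $y=(1,0)$, $x=(0,-\beta)$ gives
\begin{equation}\label{cc}
\beta^2Q_{22}+4\beta^2\hat R_{22}\le Q_{11}+(\nu+1)^2\hat R_{11}.
\end{equation}
Now let $\omega=2(\nu+1)$, $z=e^{\ii\omega/N}$, $x=(1,0)$ and $y=(0,N(z-1+h))$. By (\ref{harm}), $\Lambda_1(F)\to\sum_r(\ii/\omega)^rF^{(r)}(1)$. By (\ref{F}) and the symmetry $F_{1j}(1-\theta)=(-1)^jF_{1j}(\theta)$, the limit of $|\Lambda_1(F_{1j})|^2$ is
\[
\Big|\sum_{r=0}^j\frac{(j+r)!}{r!(j-r)!}\Big(\frac\ii\omega\Big)^r\Big|^2
=\sum_{r=0}^j\binom{2r}{r}\frac{(j+r)!}{(j-r)!}\,\omega^{-2r}\le\Big(1-\frac{(2j+1)^2}{\omega^2}\Big)^{-1/2}.
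\]
The equality is the classical formula for the modulus of a spherical Hankel function \cite[\S10.49]{dlmf}. The inequality follows from $(j+r)!/(j-r)!\le(j+\frac12)^{2r}$. The midpoint rule underestimates the integral of a convex function, so
\[
\lim N^2B_{1,\nu}(\xi_1)\le\int_0^{\nu+1}2t\,(1-4t^2/\omega^2)^{-1/2}dt=2(\nu+1)^2 .
\]
Then (\ref{test}) yields $Q_{11}+2(\nu+1)^2\hat R_{11}\le4(\nu+1)^2Q_{22}$. Together with (\ref{cc}), this forces $Q=\hat R=0$, a contradiction. $\Box$

\section{Ordering of the LMI stability conditions}

We use the relation of \cite{gknt}, required for all systems simultaneously.

\begin{defi}
The condition $\LL^\ell_\mu$ \emph{outperforms} $\LL^m_\nu$, written $\LL^m_\nu\prec\LL^\ell_\mu$, if feasibility of $\LL^m_\nu$ implies that of $\LL^\ell_\mu$ for all $n$, $A$, $A_d$ and all $\tau>\max\{\mu,\nu\}$.
\end{defi}

The hierarchy table and the corresponding values of $\Theta$ begin as follows:
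\[
\begin{array}{ccccc}
\LL^1_0&\LL^1_1&\LL^1_2&\LL^1_3&\LL^1_4\\
&\LL^2_1&\LL^2_2&\LL^2_3&\LL^2_4\\
&&\LL^3_2&\LL^3_3&\LL^3_4\\
&&&\LL^4_3&\LL^4_4\\
&&&&\LL^5_4
\end{array}
\qquad\qquad
\begin{array}{ccccc}
1&4&9&16&25\\
&4&12&24&40\\
&&12&24&45\\
&&&24&45\\
&&&&45
\end{array}
\]
Theorem 4 of \cite{gknt} gives $\LL^m_\nu\prec\LL^\ell_\mu$ when $\mu\ge\nu$ and $\ell\ge m$. Our main result applies to every pair of entries.

\begin{thm}\label{main}
Let $1\le m\le\nu+1$ and $1\le\ell\le\mu+1$, and consider the condition
\begin{equation}\label{cond}
\mu\ge\nu\qquad\text{and}\qquad\Theta(\ell,\mu)\ge\Theta(m,\nu).
\end{equation}
\begin{itemize}
\item[(i)] If (\ref{cond}) holds, then $\LL^m_\nu\prec\LL^\ell_{\mu+1}$. More precisely, $\LL^m_\nu\prec\LL^\ell_\mu$ whenever
\begin{equation}\label{suff}
\mu>\nu\qquad\text{and}\qquad(\mu+1)\max_{1\le k\le\ell}k(\mu+1-k)\ge\Theta(m,\nu).
\end{equation}
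\item[(ii)] If $\LL^m_\nu\prec\LL^\ell_\mu$, then (\ref{cond}) holds. When (\ref{cond}) fails, there is a counterexample with $n=2$.
\item[(iii)] Condition (\ref{cond}) does not always imply $\LL^m_\nu\prec\LL^\ell_\mu$: we have $\Theta(2,2)=\Theta(3,2)$, but $\LL^3_2\not\prec\LL^2_2$.
\end{itemize}
\end{thm}

\textbf{Proof.} \emph{Part I.} Condition (\ref{cond}) implies (\ref{suff}) with $\mu+1$ in place of $\mu$, so it is enough to treat (\ref{suff}). Let the maximum there be attained at $k_0$. Let $P,Q,R_1,\ldots,R_m$ solve $\LL^m_\nu$, and put $R_k=0$ for $k>m$. For each $k_0<k\le m$, Theorem \ref{transfer} gives a form $S^{(k)}\ge0$ with
\[
B^{R_k}_{k,\nu}+\Delta S^{(k)}\le B^{R_k}_{k_0,\mu}.
\]
In $\LL^\ell_\mu$ keep $Q$ and the $R_k$ with $k<k_0$, and take
\[
P'=P+\sum_{k_0<k\le m}S^{(k)},\qquad R'_{k_0}=\sum_{k\ge k_0}R_k,\qquad R'_k=0\quad(k>k_0).
\]
The bound $B^R_{k,\nu}$ is linear in $R$ and nondecreasing in $\nu$. Hence the new left side of (\ref{lmi}) satisfies
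\[
\Psi'\le\Psi-\big(B^{R_1}_{1,\mu}-B^{R_1}_{1,\nu}\big)\le0 .
\]
If $\Psi'(\xi)=0$, then $\Psi=0$, so the restriction of $\xi$ to order $\nu$ vanishes. Then $B^{R_1}_{1,\mu}(\xi)=0$ as well, and $\xi=0$ by (\ref{inj}). Thus $\Psi'$ is negative definite. As in \cite{gknt}, a small perturbation makes the decision variables positive definite.

\emph{Part II.} Suppose that $\Theta(\ell,\mu)<\Theta(m,\nu)$. Both numbers are integers, so Lemma \ref{fam}(a),(b) with $\beta^2=\Theta(\ell,\mu)+\frac12$ and large $\tau$ gives a counterexample.

Suppose next that $\mu<\nu$. Take $N=\nu+1$, and $|z|=1$ with $0<|z-1|<2/N$. Let $\xi(\delta)$ be the scalar $z$-harmonic vector with $x=1$, $y=\delta$. For $\delta_0=z^{-N}$ it is generated by $z^{i-N}$. The difference $\rho(i)=(z-1)z^{i-N}$ has constant modulus $|z-1|$. Its $(N-1)$st difference is nonzero, so it is not a polynomial of degree at most $N-2$ on the nodes. By (\ref{bessel}) and its equality case,
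\[
B_{k,\mu}(\xi(\delta_0))<|z-1|^2\quad(k\le\ell),\qquad B_{1,\nu}(\xi(\delta_0))=|z-1|^2 .
\]
The function $t\mapsto B_{1,\nu}(\xi(e^{\ii t}))$ has the form $b_0+b_1\cos(t-t_0)$, so each of its local maxima is global. Since $B_{1,\nu}(\xi(-1))\ge4/N^2>|z-1|^2$, it has no local maximum at $\delta_0$. Therefore some $\delta$ on the unit circle near $\delta_0$ satisfies the hypotheses of Lemma \ref{sep}.

\emph{Part III.} Take $N=10$ and the scalar harmonic vector with
\[
\frac1{z-1}=-\frac{1+29\ii}{2},\qquad x=20-55.8\ii,\qquad y=-20-55.8\ii .
\]
Then $|z|=1$ and $|x|=|y|$. Equation (\ref{harm}) gives $\Lambda(1)=40$, $\Lambda(\theta)=20+2\ii$ and $\Lambda(\theta^2)=13.5+2\ii$. The values of $\Lambda$ at $F_{10},F_{11},F_{12},F_{20},F_{21},F_{30}$ are therefore $40$, $-4\ii$, $1$, $20-2\ii$, $0.5-2\ii$ and $13.5-2\ii$. This gives
\[
100B_{1,2}=1667\tfrac56,\qquad100B_{2,2}=1661\tfrac13,\qquad100B_{3,2}=1676\tfrac14,
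\]
while $100|z-1|^2|x|^2=1405456/842\in(1669,1670)$. After division by $x$, Lemma \ref{sep} applies with $m=3$ and $\ell=\mu=\nu=2$. $\Box$

\begin{cor}\label{cor}
Let $1\le m\le\nu+1$.
\begin{itemize}
\item No entry of an earlier column outperforms $\LL^1_\nu$.
\item If $2\le m\le\nu/2+1$, then $\LL^m_\nu\not\prec\LL^{m-1}_\nu$.
\item $\LL^m_\nu\prec\LL^{\lfloor\nu/2\rfloor+1}_{\nu+1}$.
\item The least $\mu$ with $\LL^m_\nu\prec\LL^1_\mu$ is $\lceil\sqrt{\Theta(m,\nu)}\rceil-1$ or $\lceil\sqrt{\Theta(m,\nu)}\rceil$. As $\nu\to\infty$, it is asymptotic to $\sqrt m\,\nu$ for fixed $m$, and to $\nu^{3/2}/2$ for $m=\nu+1$.
\end{itemize}
\end{cor}

\textbf{Proof.} The sequence $k(\nu+2-k)$ increases strictly up to $k=\lfloor\nu/2\rfloor+1$, where it is maximal, and $\Theta(1,\mu)=(\mu+1)^2$. Apply Theorem \ref{main}. $\Box$

\section{Examples}

The figures in this section follow from the results above. No LMI solver was used.

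\subsection{Two comparisons with single summation}

\textbf{Example 1.} Table 1 lists the least $\mu$ with $\LL^m_\nu\prec\LL^1_\mu$. A single number appears where (\ref{cond}) and (\ref{suff}) give the same value.

\begin{table}[!ht]
\caption{Degree needed to outperform $\LL^m_\nu$ with a single summation}
\begin{center}
\begin{tabular}{lccccc}
\toprule
&$\nu=2$&$\nu=3$&$\nu=4$&$\nu=5$&$\nu=6$\\
\midrule
$m=2$&3&4 or 5&6&7 or 8&9\\
$m=3$&3&4 or 5&6 or 7&8&10\\
$m=\nu+1$&3&4 or 5&6 or 7&8&10 or 11\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\textbf{Example 2.} Consider (\ref{family}) with $\tau$ sufficiently large in terms of $\beta$. For $\beta^2=10$, the condition $\LL^2_2$ proves stability and $\LL^1_2$ does not. For $\beta=50$, the condition $\LL^{10}_{20}$ is feasible, since $\Theta(10,20)=2520$, and it has $936$ decision variables. The first row needs $\nu\ge49$, that is, at least $5056$ variables. As $\beta\to\infty$, multiple summation needs $O(\beta^{4/3})$ variables, while the first row needs at least a constant multiple of $\beta^2$. By Lemma \ref{fam}(c), this gap persists however the sign condition on $P$ is relaxed.

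\subsection{Discussion}

The experiments in \cite{gknt} suggested that the degree is the decisive parameter. Theorem \ref{main} supports this in one respect: summations cannot replace a lost degree for all systems, whereas a higher degree replaces any number of summations, as long as it stays below $\tau$. However, the rows do differ, and the replacement can be expensive. These are worst-case statements. The separating systems depend on $\tau$ and have eigenvalues of $A$ close to the unit circle, so there is no conflict with the benchmark results.

The exact threshold in Theorem \ref{main}(ii) does rely on the requirement $P>0$ of \cite{gknt}. To see this, take $k=1$ and $\mu=\nu\ge1$ in Step 1 of the proof of Theorem \ref{transfer}, and put $W_j=\kappa_j(|e_j|_R^2-(j+1)^2|d_j|_R^2)$. Then (\ref{kap})--(\ref{dS}) give
\[
N^2(B^R_{2,\nu}-B^R_{1,\nu})\le\sum_{j<\nu}c_jW_j=\lambda_\nu W_0+\sum_{j=1}^{\nu-1}(\lambda_\nu-\lambda_j)\Delta S_j .
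\]
Also $(N+1)W_0=N(|y|_R^2-|x|_R^2)+\Delta|\phi(1)|_R^2$, by (\ref{key}) with $F=\theta$. So the terms with $R_2$ can be absorbed into $R_1$, $Q$ and a possibly indefinite $P$ without raising the degree. The second row thus gains over the first only through the sign condition, while Example 2 shows that sufficiently many rows gain independently of it.

\section{Conclusion}

For systems with a constant delay, the order of the multiple summation LMIs of \cite{gknt} is governed by two integers, the degree $\nu$ and $\Theta(m,\nu)$. An LMI can outperform another for all systems only if neither integer is smaller, and this condition is sufficient after one extra degree. The extra degree is needed for at least one pair. Which of the remaining borderline pairs need it is left open.

\end{document}
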